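\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in,a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wh}{\widehat}

\title{A Sharp Factor of Three in the Worst-Case Coverage of Bootstrap Bands for the Policy Effect on a Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies bootstrap confidence bands for the difference between a counterfactual and an actual copula when no smoothness is imposed on either.
We assume a joint Gaussian approximation for the two distribution function estimators and their bootstrap versions, and verify it for covariates with finitely many values whose probabilities are bounded away from zero.
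Over sequences of populations, the worst-case asymptotic coverage of the nominal 95\% equal-width band is zero, even if its width is multiplied by any factor below three.
The constant is sharp: allowing an arbitrarily small additional margin, worst-case coverage is at least 35\% at the factor three, and its limit as the factor grows is at least 95\%.
Our example also shows that every uniformly valid equal-width band around the same estimator must, in some populations, be about three times as wide as necessary.
For factors below two, coverage can be arbitrarily low along a subsequence of sample sizes in one fixed population.
A modified bootstrap statistic restores nominal coverage, with the same small margin.
\end{abstract}

\section{Introduction}
A policy that changes the distribution of covariates may change the dependence between two outcomes, such as the incomes of parents and children.
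Building on Rothe (2010) and Chernozhukov, Fern\'andez-Val, and Melly (2013), Lai and Su (2023) measure this change by the \emph{policy effect on the copula},
\[
\Delta=C^*-C,
\]
where $C$ is the actual copula and $C^*$ is the counterfactual one.
They propose an estimator $\wh\Delta$ and justify the nonparametric bootstrap for a fixed population in which both copulas are smooth.
This leads to the band $\wh\Delta\pm\wh q_n/\sqrt n$, where $\wh q_n$ is the bootstrap $(1-a)$-quantile of the scaled uniform error.
We ask how much of this conclusion remains when the smoothness of the copulas is dropped, or is not uniform over populations.

For a single empirical copula, the required smoothness has been reduced several times.
Fermanian, Radulovi\'c, and Wegkamp (2004) assume continuous partial derivatives, and Segers (2012) allows discontinuities on part of the boundary.
B\"ucher, Segers, and Volgushev (2014) need continuity only almost everywhere.
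They validate the bootstrap in a weaker topology, that of hypi-convergence, which still controls suprema.
As they point out in their Section 2.1, addition is not continuous in that topology.
Their theory therefore does not cover the difference of two nonsmooth copulas, while the two-sample theory of R\'emillard and Scaillet (2009) assumes smoothness.

We show that the bootstrap fails for this difference, and we find the critical constant.
Let $\kappa(\lambda)$ be the worst-case asymptotic coverage of the band $\wh\Delta\pm(\lambda\wh q_n+\eta)/\sqrt n$, where $\eta>0$ is arbitrarily small.
The worst case is over sequences of populations in which the underlying distribution function estimators, and their bootstrap versions, have a joint Gaussian limit.
We prove that
\[
\kappa(\lambda)=0\ \text{ for all }\lambda<3,\qquad
\kappa(3)\geq\tfrac12-3a,\qquad
\lim_{\lambda\to\infty}\kappa(\lambda)\geq1-a.
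\]
Thus, for every $a<1/6$, three is exactly the smallest inflation factor that guarantees any coverage.
The first statement comes from an example with a three-valued covariate and the policy $X^*=\max\{X,1\}$, which has the form of the compulsory schooling policy in Lai and Su (2023).
The same example forces a factor of three on every other way of choosing the critical value.
The second and third statements rest on a triangle inequality between three or more bootstrap worlds, combined with bounds on the Gaussian measure of sets that avoid an additive relation.

We also construct one fixed population in which both copulas satisfy the condition of B\"ucher, Segers, and Volgushev (2014), yet the uniform error of $\wh\Delta$ has no limit distribution.
Given $\lambda<2$, its coverage can be made arbitrarily low along a subsequence.
Finally, we give a modified bootstrap statistic that is valid under the Gaussian approximation alone.

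That the bootstrap can fail for nondifferentiable functionals is well known (D\"umbgen, 1993; Fang and Santos, 2019), as is the link between such failure and a lack of local translation equivariance (Beran, 1997).
Those results do not bound the size of the failure.
To our knowledge, neither the lower bound nor the matching upper bound for a difference of copulas has appeared before.

Section~\ref{Model} sets up the estimators, and Section~\ref{Asymptotic} states the results.
Section~\ref{Examples} describes the two constructions, and Section~\ref{Conclusion} lists what remains open.
All proofs are in Appendix~\ref{Appendix}.

\section{Identification and Estimation}\label{Model}
The actual and counterfactual outcomes are $Y=(Y_1,Y_2)=g(X,\varepsilon)$ and $Y^*=g(X^*,\varepsilon)$.
We observe a random sample $\{(Y_i,X_i,X_i^*)\}_{i=1}^n$ from a population $P_n$, which may depend on $n$.
The following identifying conditions of Lai and Su (2023) are maintained throughout.

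\medskip\noindent
\textbf{Assumption I} (Identification)\\
The pair $(X,X^*)$ is independent of $\varepsilon$, the support of $X$ contains that of $X^*$, and both $Y$ and $Y^*$ have continuous margins.

\medskip
Let $F$ be the distribution function of $Y$, and let $F^*(y)=\int F_{Y|X}(y|x)F_{X^*}(dx)$ be that of $Y^*$.
Their margins are $F_j$ and $F_j^*$, and their copulas are $C$ and $C^*$; we suppress the dependence on $n$.
The estimator $\wh F$ is the empirical distribution function, and
\[
\wh F^*(y)=\frac1n\sum_{i=1}^nW_{i,n}\1\{Y_i\leq y\}
\]
with weights that average to one.
When the covariate has finitely many values and the bandwidth is small, the kernel weights of Lai and Su (2023) reduce to\footnote{The estimators may be defined arbitrarily when a cell is empty, an event of vanishing probability below.}
\begin{equation}\label{cell}
W_{i,n}=\frac{\#\{j:X_j^*=X_i\}}{\#\{j:X_j=X_i\}}.
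\end{equation}
Put $\wh C(u)=\wh F(\wh F_1^{-1}(u_1),\wh F_2^{-1}(u_2))$, where $\wh F_j^{-1}(s)=\inf\{y:\wh F_j(y)\geq s\}$.
Define $\wh C^*$ from $\wh F^*$ in the same way, and let $\wh\Delta=\wh C^*-\wh C$.

A superscript $b$ marks an estimator recomputed, weights included, from a sample drawn with replacement from the data.
This is the bootstrap in Theorem 2 of Lai and Su (2023).
With $\|\cdot\|$ the uniform norm, let
\[
T_n=\sqrt n\|\wh\Delta-\Delta\|\quad\text{and}\quad T_n^b=\sqrt n\|\wh\Delta^b-\wh\Delta\|.
\]
Fix $a\in(0,1)$, and let $\wh q_n$ be the $(1-a)$-quantile of $T_n^b$ given the data.

\section{Asymptotic Theory}\label{Asymptotic}
Let $\B$ be the Banach space of continuous functions on $[0,1]^2$ that vanish at $(1,1)$ and wherever $u_1u_2=0$.
Our remaining assumption concerns the distribution function estimators and involves no derivative of either copula.

\medskip\noindent
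\textbf{Assumption G} (Gaussian Approximation)\\
There are random elements $\xi_n=(\alpha_n,\alpha_n^*)$ and $\xi_n^b=(\alpha_n^b,\alpha_n^{*b})$ of $\B^2$, the first depending only on the data, with the following properties.
\begin{enumerate}[label=G\arabic*]
\item\label{G1} Uniformly in $y\in[-\infty,\infty]^2$, with $u=(F_1(y_1),F_2(y_2))$,
\[
\sqrt n(\wh F-F)(y)=\alpha_n(u)+o_p(1),\qquad
\sqrt n(\wh F^b-\wh F)(y)=\alpha_n^b(u)+o_p(1).
\]
The same holds for the starred quantities, with $u=(F^*_1(y_1),F^*_2(y_2))$.
\item\label{G2} For some centered Gaussian element $\xi$ of $\B^2$, we have $\xi_n\Rightarrow\xi$. The conditional law of $\xi_n^b$ given the data converges in probability to the law of $\xi$ in the bounded Lipschitz metric.
\end{enumerate}

For kernel weights and continuous covariates, Assumption G is a high-level condition, corresponding to Lemma 1 of Lai and Su (2023) and its bootstrap version.
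We verify it for the weights in \eqref{cell}, which is all that our examples need.
Let $\phi_u=\1\{F_1(Y_1)\leq u_1,F_2(Y_2)\leq u_2\}$, and define $\phi_u^*$ with $F_j^*$ in place of $F_j$.
With $m_u(x)=\E[\phi_u^*|X=x]$ and $W(x)=P_n(X^*=x)/P_n(X=x)$, put
\[
\psi_u=W(X)(\phi_u^*-m_u(X))+m_u(X^*).
\]

\begin{pro}\label{PRO1}
Suppose that $X$ takes values in a fixed finite set, that $\inf_n\min_xP_n(X=x)>0$, and that the weights are given by \eqref{cell}.
Then every subsequence of $(P_n)$ has a further subsequence along which Assumption {\normalfont G} holds, and $\xi$ has the limiting covariances of the family $(\phi_u,\psi_u)$.
If these covariances and the law of $(X,X^*)$ converge, Assumption {\normalfont G} holds along the whole sequence.
\end{pro}

Our first theorem is the lower bound.

\begin{thm}\label{THM1}
For every $\epsilon>0$, there are $c>0$ and two sequences $(P_n)$ and $(P_n')$ that satisfy Assumptions {\normalfont I} and {\normalfont G}, with the weights in \eqref{cell}, and have the following properties.
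The covariate $X\in\{0,1,2\}$ has a fixed law, $X^*=\max\{X,1\}$, $\Pr(X^*\neq X)\leq\epsilon$, and $W\leq2$.
For each $n$, all copulas are infinitely differentiable with positive densities.
For every $\eta>0$ and all large $n$,
\begin{enumerate}[(i)]
\item $P_n(T_n\geq3c-\eta\text{ and }\wh q_n\leq c+\eta)\geq1-\epsilon$;
\item $P_n'(T_n\leq c+\eta)\geq1-\epsilon$, and the laws of the sample under $P_n$ and $P_n'$ are within $\epsilon$ in total variation.
\end{enumerate}
\end{thm}

Part (ii) extends the lower bound beyond the bootstrap.
Let $\widetilde q_n$ be any critical value, possibly randomized, such that $\liminf_nP_n(T_n\leq\widetilde q_n+\eta)\geq1-a$ for all $\eta>0$.
Part (i) and the total variation bound give
\[
\liminf_{n\to\infty}P_n'(\widetilde q_n\geq3c-\eta)\geq1-a-2\epsilon\quad\text{for all }\eta>0.
\]
Under $P_n'$, however, the critical value $c+\eta$ already covers with probability $1-\epsilon$.

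To state the converse, define
\[
\kappa(\lambda)=\inf_{(P_n)}\ \lim_{\eta\downarrow0}\ \liminf_{n\to\infty}P_n(T_n\leq\lambda\wh q_n+\eta),
\]
where the infimum is over sequences satisfying Assumptions I and G.\footnote{The margin $\eta$ is the infinitesimal uniformity factor of Andrews and Shi (2013). It avoids assuming that $T_n$ has no asymptotic atoms. Since it can only raise coverage, our negative results also hold without it.}

\begin{thm}\label{THM2}
The worst-case coverage satisfies
\begin{enumerate}[(i)]
\item $\kappa(\lambda)=0$ for $0<\lambda<3$;
\item $\kappa(3)\geq1/2-3a$;
\item $\lim_{\lambda\to\infty}\kappa(\lambda)\geq1-a$.
\end{enumerate}
In particular, if $a<1/6$, then $\kappa(\lambda)>0$ if and only if $\lambda\geq3$.
\end{thm}

The number three arises as follows.
Estimating the margins displaces the argument of each copula by an amount of order $n^{-1/2}$.
A common displacement would not affect a supremum.
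But the two copulas are displaced by different amounts, so the bootstrap starts from a pair that is out of alignment by some $\delta$.
Writing $f$ and $g$ for the two estimation errors, the bootstrap evaluates $\|f(\cdot-\delta)-g\|$ in place of $\|f-g\|$.
The path
\[
g,\qquad f(\cdot-\delta),\qquad g(\cdot+\delta'),\qquad f
\]
joins $g$ to $f$ in three steps, with misalignments $\delta$, $\delta+\delta'$, and $\delta'$.
Hence the misalignments at which the error shrinks by a factor of more than three form a sum-free set.
Such a set has Gaussian measure at most one half.

The populations in Theorem~\ref{THM1} vary with $n$, so the theorem does not contradict the pointwise results of Lai and Su (2023).
The next result shows that those pointwise results do not extend to copulas that are only almost everywhere smooth.

\begin{thm}\label{THM3}
For every $\lambda\in(0,2)$ and $\epsilon>0$, there are $\eta>0$ and a fixed population $P$ with a four-valued covariate such that, with the weights in \eqref{cell},
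\[
\liminf_{n\to\infty}P(T_n\leq\lambda\wh q_n+\eta)\leq\epsilon .
\]
Assumptions {\normalfont I} and {\normalfont G} hold, both copulas have continuous partial derivatives off the diagonal, and $T_n$ does not converge in distribution.
\end{thm}

Since misalignment causes the failure, a remedy is to maximize over it.
Let $|\cdot|$ denote the $\ell_1$ norm on $\R^2$, and choose $r_n\to0$ with $\sqrt nr_n\to\infty$.
Let $\wh q_n^{\,+}$ be the conditional $(1-a)$-quantile of
\[
T_n^{b+}=\sqrt n\sup_{u,u'\in[0,1]^2:\,|u-u'|\leq r_n}
\big|(\wh C^{*b}-\wh C^*)(u)-(\wh C^b-\wh C)(u')\big|.
\]

\begin{thm}\label{THM4}
Under Assumptions {\normalfont I} and {\normalfont G}, $\liminf_nP_n(T_n\leq\wh q_n^{\,+}+\eta)\geq1-a$ for every $\eta>0$.

Suppose also that $C$ does not depend on $n$ and that each $\partial C/\partial u_j$ exists and is continuous on $\{u\in[0,1]^2:0<u_j<1\}$.
Then $T_n^{b+}-T_n^b=o_p(1)$, and the conditional law of either statistic is at bounded Lipschitz distance $o_p(1)$ from the law of $T_n$.
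\end{thm}

The added condition is that of Segers (2012), which is Assumption C in Lai and Su (2023).
Under it, the modification does not change the bootstrap statistic to first order.

\section{Least Favorable Populations}\label{Examples}
Both constructions perturb the comonotone copula $M(u)=u_1\wedge u_2$.
For $h>0$ and a bounded measurable function $\sigma$ supported in $[0,1-h]$, let
\[
\tau_h(u)=\Big(u_1\wedge u_2-\frac{u_1u_2}{h}\Big)\1\{u\in[0,h]^2\},\qquad
L_h\sigma(u)=\frac1h\int\sigma(s)\tau_h(u_1-s,u_2-s)\,ds.
\]
If $0\leq\sigma\leq1$, then $M-L_h\sigma$ is a copula (Lemma~\ref{LEM5}).
It spreads part of the diagonal mass over squares of side $h$, with local intensity $\sigma$.

For small $p>0$, let $I=[(1-p)/2,(1+p)/2]$.
In both constructions, the types $X=0$ and $X=1$ each have probability $p/2$ and outcomes in $I^2$.
We specify the conditional laws of $Y$.
Assumption I then holds with $\varepsilon$ the vector of type-specific outcomes, drawn independently of $X$.

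\subsection{A sequence of populations}\label{sequence}
Let $t=n^{-1/2}$, $h=pt$, and $w=p^{1/4}$.
The basic profile is a spike of height $3$ in a trough of depth $1$:
\[
\varphi=4\cdot\1_{[-p,p]}-\1_{[-w,w]}.
\]
Two aligned copies add up to $6$.
Two copies whose spikes are disjoint, but lie in each other's troughs, add up to at most $2$ in absolute value.

For a function $\Gamma$ on $\R$, write $[\Gamma]_n(s)=\Gamma((s-1/2)/t)$.
Fix a Lipschitz function $\chi$ with values in $[0,1/2]$ that equals $1/2$ near $s=1/2$ and has compact support in the open middle half of $I$.
For large $n$, the functions
\[
\sigma_0=\chi+[\varphi]_n/6\quad\text{and}\quad\sigma_1=\chi-[\varphi]_n/18
\]
take values in $[0,1]$.
Given $X=x\in\{0,1\}$, draw $Y$ from $M-L_h\sigma_x$ conditioned on $I^2$.
Given $X=2$, which has probability $1-p$, let $Y_1=Y_2$ be uniform on $[0,1]\setminus I$.
With $X^*=\max\{X,1\}$, this defines $P_n$.
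The margins of $F$ and $F^*$ are uniform, and
\begin{equation}\label{copulas}
C=M-L_h\chi-\tfrac1{18}L_h[\varphi]_n,\qquad
C^*=M-L_h\chi+\tfrac1{18}L_h[\varphi]_n .
\end{equation}

Let $J_-$ and $J_+$ be the first and last quarters of $I$.
The population $P_n'$ has density
\begin{equation}\label{tilt}
1+12t\,(\1\{X=1\}-\1\{X=0\})(\1_{J_-}-\1_{J_+})(Y_1)
\end{equation}
with respect to $P_n$.
This leaves the law of $X$ unchanged.
It also leaves $F$ unchanged, because types $0$ and $1$ have the same law on $J_-^2\cup J_+^2$.
It raises the counterfactual ranks in the middle half of $I$ by $3pt$, so the counterfactual copula becomes $M-L_h[\sigma_1(\cdot-3pt)]$.
The last step of the proof smooths both populations.

\subsection{A fixed population}\label{fixed}
Let $\rho>0$ be small and put $p=\rho^4$.
Now take a smooth $\varphi$ with $\1_{[-\rho,\rho]}\leq\varphi\leq\1_{[-2\rho,2\rho]}$.
Take a $\rho$-Lipschitz function $\chi$, supported on a compact interval, that has values in $[0,1/2]$ and equals $1/2$ on $[-2\rho,2\rho]$.
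For integers $n_i$ with $n_{i+1}/n_i\to\infty$, put
\[
t_i=n_i^{-1/2},\qquad h_i=\rho t_i,\qquad
\chi_i(s)=\chi\Big(\frac{s-s_i}{t_i}\Big),\qquad
\varphi_i(s)=\varphi\Big(\frac{s-s_i}{t_i}\Big).
\]
Choose the $n_i$ and $s_i$ so that the intervals $\operatorname{supp}\chi_i+[0,h_i]$ are disjoint and lie in the middle half of $I$.
Let $U=\sum_iL_{h_i}\chi_i$ and $V=\frac16\sum_iL_{h_i}\varphi_i$.

Types $0$ and $1$ follow the copulas $M-U-3V$ and $M-U+V$, conditioned on $I^2$.
Types $2$ and $3$ each have probability $(1-p)/2$, with $Y_1=Y_2$ uniform on the left and right component of $[0,1]\setminus I$, respectively.
The policy sends types $0$ and $1$ to type $1$ and exchanges types $2$ and $3$.
The margins of $F$ and $F^*$ are again uniform, and
\[
C=M-U-V,\qquad C^*=M-U+V .
\]
The exchange makes the two displacements nearly opposite.
At sample size $n_j$, the first-order effects of the coarser spikes $\varphi_i$, $i<j$, then cancel.

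\section{Conclusion}\label{Conclusion}
Under a Gaussian approximation for the distribution function estimators, three is the critical inflation factor for the worst-case coverage of the bootstrap band for $\Delta$, at every nominal level above $5/6$.
Maximizing the bootstrap statistic over small misalignments restores coverage.

We have not determined $\kappa(\lambda)$ for $\lambda\geq3$.
In particular, we do not claim that tripling the band gives nominal coverage.
For fixed populations, Theorems~\ref{THM2} and~\ref{THM3} place the critical factor between two and three but do not identify it.
Our examples are nearly comonotone, and they concern uniform bands rather than scalar measures of association.
They do not call into question the empirical findings of Lai and Su (2023).

\appendix
\numberwithin{equation}{section}
\section{Technical proofs}\label{Appendix}
Throughout, $t=n^{-1/2}$.
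Extend copulas and elements of $\B$ to $\R^2$ by clipping each coordinate to $[0,1]$.
Every copula is then $1$-Lipschitz for $|\cdot|$.
For $\alpha\in\B$, let $\bar\alpha(u)=(\alpha(u_1,1),\alpha(1,u_2))$ and
\[
(S_\alpha f)(u)=f(u-t\bar\alpha(u)),\qquad
\Phi_n[\alpha]=\alpha+\frac{S_\alpha C-C}{t}.
\]
Define $\Phi_n^*$ with $C^*$ in place of $C$.
For $z=(\alpha,\alpha^*)$ and $v$ in $\B^2$, put
\[
\Psi_n[z]=\Phi_n^*[\alpha^*]-\Phi_n[\alpha],\qquad
D_n(v,z)=\|\Psi_n[v+z]-\Psi_n[v]\|.
\]
The function $\Phi_n[\alpha]$ is unchanged by clipping its argument, so these norms may be taken over $\R^2$ or over $[0,1]^2$.
Since $\|\Phi_n[\alpha]-\Phi_n[\gamma]\|\leq3\|\alpha-\gamma\|$, the function $D_n$ is Lipschitz with a universal constant.
By Lemma~\ref{LEM1},
\begin{equation}\label{rep}
T_n=D_n(0,\xi_n)+o_p(1),\qquad T_n^b=D_n(\xi_n,\xi_n^b)+o_p(1).
\end{equation}
By \ref{G2}, $(\xi_n,\xi_n^b)\Rightarrow(\xi,\xi')$, where $\xi'$ is an independent copy of $\xi$.
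Writing $d_{BL}$ for the bounded Lipschitz distance between unconditional laws, we obtain
\begin{equation}\label{merge}
d_{BL}(T_n,D_n(0,\xi))\to0,\qquad d_{BL}(T_n^b,D_n(\xi,\xi'))\to0 .
\end{equation}
Also, for every constant $r$, Markov's inequality gives
\begin{equation}\label{markov}
\Pr(\wh q_n>r)\leq\Pr(T_n^b>r)/a .
\end{equation}
We call $\alpha\in\B$ \emph{diagonal} if $\alpha(u)=B(u_1\wedge u_2)$ for some function $B$.
An element of $\B^2$ is diagonal if both of its components are.

\subsection{Proof of Proposition~\ref{PRO1}}
The sets $\{Y\leq y,X=x\}$ and $\{X^*=x\}$ form a pointwise measurable VC class that does not depend on $n$.
For such a class, three facts hold uniformly in the population.
The empirical process $\mathbb G_n$ has bounded expected supremum.
It is asymptotically equicontinuous in the $L_2$ semimetric.
The bounded Lipschitz distance between its law and the conditional law of its bootstrap version $\mathbb G_n^b$ tends to zero in probability.
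See Gin\'e and Zinn (1991), Sheehy and Wellner (1992), and van der Vaart and Wellner (1996, Section 2.8 and Theorem 2.14.1).

With $\mathbb P_n$ the empirical measure,
\[
\wh F^*(y)=\sum_x\mathbb P_n(X^*=x)\frac{\mathbb P_n(Y\leq y,X=x)}{\mathbb P_n(X=x)}.
\]
The population denominators are bounded away from zero.
A Taylor expansion therefore gives $\sqrt n(\wh F^*-F^*)(y)=\mathbb G_n\psi_u+o_p(1)$ uniformly in $y$, where $u_j=F_j^*(y_j)$.
Likewise $\sqrt n(\wh F-F)(y)=\mathbb G_n\phi_u$, where $u_j=F_j(y_j)$.
The bootstrap expansions hold with $\mathbb G_n^b$.

Pass to a subsequence along which the law of $(X,X^*)$ converges.
Cells with $P_n(X^*=x)\to0$ contribute $o_p(1)$ to $\mathbb G_n\psi_u$ and $\mathbb G_n^b\psi_u$, uniformly in $u$.
For the other cells, the bounds
\[
P_n(X^*=x)P_n(\phi_u^*\neq\phi_{u'}^*|X=x)\leq|u-u'|,\qquad P_n(\phi_u\neq\phi_{u'})\leq|u-u'|
\]
give asymptotic equicontinuity in $u$.
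They also show that the covariance functions are equicontinuous, so these converge along a further subsequence.
The Lindeberg theorem yields the finite-dimensional limits.

Let $\xi_n$ be the bilinear interpolation of $u\mapsto\mathbb G_n(\phi_u,\psi_u)$ on the grid of mesh $1/n$, and define $\xi_n^b$ from $\mathbb G_n^b$ in the same way.
Both lie in $\B^2$, and interpolation changes each process by $o_p(1)$.
They are the images of $\mathbb G_n$ and $\mathbb G_n^b$ under one linear map whose norm is bounded in $n$.
This gives \ref{G1} and \ref{G2}.

\subsection{Proof of Theorem~\ref{THM1}}
We use the populations of Section~\ref{sequence}, with $p$ fixed and small, and set $c=p/54$.

First, we identify $\xi$.
Under both sequences, all four ranks $F_j(Y_j)$ and $F_j^*(Y_j)$ equal $Y_1+o_p(1)$.
In the limit, $Y_1$ is uniform on $I$ given $X\in\{0,1\}$ and uniform on $[0,1]\setminus I$ given $X=2$.
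By Proposition~\ref{PRO1}, Assumption G holds for both sequences with the same limit $\xi$, which is almost surely diagonal.
For $z=(\alpha,\alpha^*)$, write $\beta_z=\alpha(\frac12,\frac12)$ and $\beta_z^*=\alpha^*(\frac12,\frac12)$.
At $u=(\frac12,\frac12)$, we have $m_u(x)\to1/2$ for every $x$.
Hence $\psi_u-\phi_u$ is asymptotically $(W(X)-1)(\phi_u-1/2)$.
Since $(W(0),W(1),W(2))=(0,2,1)$,
\begin{equation}\label{variances}
\beta_\xi\sim N(0,1/4),\qquad\beta_\xi^*-\beta_\xi\sim N(0,p/4).
\end{equation}

Next, we compute $\Psi_n[z]$ for a fixed diagonal $z$ from the three terms in \eqref{copulas}.
By Lemma~\ref{LEM6}, $\alpha+(S_\alpha M-M)/t=o(1)$.
The function $S_\alpha L_h\chi-L_h\chi$ vanishes unless $|u_1-u_2|=O(t)$, and there the two coordinates of $\bar\alpha(u)$ differ by $o(1)$.
By Lemma~\ref{LEM5} and the Lipschitz property of $\chi$, it is uniformly $O(ht)+o(t)=o(t)$.
The function $L_h[\varphi]_n$ is uniformly Lipschitz and supported within $O(t)$ of $(\frac12,\frac12)$, so
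\[
S_\alpha L_h[\varphi]_n=L_h[\varphi(\cdot-\beta_z)]_n+o(t).
\]
The same arguments apply to the counterfactual copula under either sequence.
Put $\theta=0$ under $P_n$ and $\theta=3p$ under $P_n'$, and let
\[
\Gamma_z=\varphi(\cdot-\beta_z)+\varphi(\cdot-\beta_z^*-\theta).
\]
We have shown that $\Psi_n[z]=(18t)^{-1}L_h[\Gamma_z-\Gamma_0]_n+o(1)$.
Thus, for fixed diagonal $v$ and $z$,
\begin{equation}\label{Dexample}
D_n(v,z)=\frac1{18t}\big\|L_h[\Gamma_{v+z}-\Gamma_v]_n\big\|+o(1).
\end{equation}

Call $v$ \emph{staggered} if $2p<|\beta_v^*+\theta-\beta_v|<w-p$.
In that case, each spike in $\Gamma_v$ lies in the other trough and misses the other spike.
Hence $|\Gamma_v|\leq2$, and $\Gamma_v$ is supported within $2w$ of $\beta_v$.
Note that $h/(6\cdot18t)=c/2$.
By \eqref{Dexample} and Lemma~\ref{LEM5}(iii),
\begin{equation}\label{small}
D_n(v,z)\leq c+o(1)\quad\text{if $v$ and $v+z$ are staggered and }|\beta_z|>4w.
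\end{equation}
If instead $\theta=0$ and $|\beta_z|,|\beta_z^*|>2w$, then $\Gamma_z-\Gamma_0=-6$ on $[-p,p]$.
The same lemma gives
\begin{equation}\label{large}
D_n(0,z)\geq3c-o(1).
\end{equation}

As $p\to0$, we have $p\ll\sqrt p\ll w\ll1$.
By \eqref{variances}, each of the following events then has probability tending to one:
\begin{itemize}
\item for $\theta=0$, the conditions of \eqref{large} hold with $z=\xi$;
\item for $\theta=0$, the conditions of \eqref{small} hold with $(v,z)=(\xi,\xi')$;
\item for $\theta=3p$, the conditions of \eqref{small} hold with $(v,z)=(0,\xi)$.
\end{itemize}
For the last event, note that $0$ is staggered when $\theta=3p$ and $4p<w$.
Combining these facts with \eqref{merge} and \eqref{markov} proves the probability bounds in (i) and (ii) for small $p$.
The density in \eqref{tilt} has chi-squared divergence $144t^2p/2=72p/n$.
The total variation distance between the two sample laws is therefore at most $\frac12(e^{72p}-1)^{1/2}$, which is below $\epsilon$ for small $p$.

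Finally, we smooth the populations.
Replace $Y$ by $(1-1/n)Y+\zeta/n$, where $\zeta$ is independent and has a smooth density with compact support in $(0,1)^2$.
With probability $1/n$, replace the result by an independent uniform point of $[0,1]^2$.
All conditional densities, and hence both copula densities, become smooth and positive on $[0,1]^2$.
The original conditional margins have uniformly bounded densities, so the distribution functions and the copulas change by $O(1/n)$.
Thus $D_n$ changes uniformly by $o(1)$, and $\xi$ is unchanged.
The same randomization is applied to both sequences, so their total variation distance does not increase.

\subsection{Proof of Theorem~\ref{THM2}}
Part (i) follows from Theorem~\ref{THM1}(i), since $\lambda(c+\eta)+\eta<3c-\eta$ for small $\eta$.

For the other parts, fix a sequence satisfying Assumption G, a number $\eta>0$, and a small $\epsilon>0$.
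Let $\mu$ be the law of $\xi$, and choose a compact set $\K$ with $\mu(\K)\geq1-\epsilon$.
Let $q_n(v)$ be the $(1-a-\epsilon)$-quantile of $D_n(v,\xi)$.
By \eqref{rep} and \ref{G2}, the conditional law of $T_n^b$ is at L\'evy distance $o_p(1)$ from the law of $D_n(v,\xi)$ evaluated at $v=\xi_n$.
Hence $\wh q_n\geq q_n(\xi_n)-o_p(1)$.
The functions $v\mapsto D_n(0,v)-\lambda q_n(v)$ are Lipschitz uniformly in $n$, so
\begin{equation}\label{transfer}
P_n(T_n\leq\lambda\wh q_n+2\eta)\geq\Pr(D_n(0,\xi)\leq\lambda q_n(\xi)+\eta)-o(1).
\end{equation}

To prove (ii), we may assume $a<1/6$.
Let $Q_n$ be the $(1-3a-4\epsilon)$-quantile of $D_n(0,\xi)$, and let
\[
A_n=\{v\in\K:3q_n(v)+\eta<Q_n\}.
\]
Take $n$ so large that the error in Lemma~\ref{LEM3}, with $k=1$, is at most $\eta$.
Suppose that $v_0-v_1+v_2=0$ for some $v_0,v_1,v_2\in A_n$.
With probability at least $1-3a-4\epsilon$, we have $\xi\in\K$ and $D_n(v_i,\xi)\leq q_n(v_i)$ for all three $i$.
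Lemma~\ref{LEM3} then gives
\[
Q_n\leq q_n(v_0)+q_n(v_1)+q_n(v_2)+\eta<Q_n,
\]
a contradiction.
Lemma~\ref{LEM4}(i) thus implies $\mu(A_n)\leq1/2$.
The event on the right of \eqref{transfer} occurs whenever $\xi\in\K\setminus A_n$ and $D_n(0,\xi)\leq Q_n$.
Its probability is therefore at least $1/2-3a-5\epsilon$.
Letting $\epsilon\to0$ proves (ii).

To prove (iii), let $k=k(\epsilon^2)$ be as in Lemma~\ref{LEM4}(ii), and put $\lambda=2k+1$.
Let $R_n$ be the $2\epsilon$-quantile of $q_n(\xi)$, and define
\[
A=\{v\in\K:q_n(v)\leq R_n\},\qquad A_z=\{v\in A:D_n(v,z)\leq R_n\}.
\]
Then $\mu(A)\geq\epsilon$, and Fubini's theorem gives $\int\mu(A\setminus A_z)\,\mu(dz)\leq(a+\epsilon)\mu(A)$.
By Markov's inequality, $\mu(A_z)\geq\epsilon\mu(A)\geq\epsilon^2$ outside a set of $z$ of measure at most $(a+\epsilon)/(1-\epsilon)$.
For the remaining $z\in\K$, Lemmas~\ref{LEM3} and~\ref{LEM4}(ii) give $D_n(0,z)\leq\lambda R_n+\eta$ once $n$ is large.
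Also $\Pr(q_n(\xi)<R_n)\leq2\epsilon$.
Since $\lambda$ depends on neither $\eta$ nor the sequence of populations, \eqref{transfer} yields
\[
\kappa(\lambda)\geq1-\frac{a+\epsilon}{1-\epsilon}-3\epsilon .
\]
As $\kappa$ is nondecreasing, (iii) follows.

\subsection{Proof of Theorem~\ref{THM3}}
We use the population of Section~\ref{fixed}.
Assumption G holds by Proposition~\ref{PRO1}.
The sums $U$ and $V$ are locally finite off the diagonal, so Lemma~\ref{LEM5}(iv) gives the stated smoothness.

First, we simplify $\xi=(\alpha,\alpha^*)$.
Let $H_x=F_{Y|X}(\cdot|x)$, $p_x=P(X=x)$, and $p_x^*=P(X^*=x)$.
Let $Z_x$ and $Z_x^*$ be the Gaussian limits of $\mathbb G_n\1\{X=x\}$ and $\mathbb G_n\1\{X^*=x\}$.
Let $\mathbb H_x$ be $H_x$-Brownian bridges, independent of each other and of these limits.
Then
\[
\alpha=\sum_x\big(Z_xH_x+p_x^{1/2}\mathbb H_x\big),\qquad
\alpha^*=\sum_x\big(Z_x^*H_x+p_x^*p_x^{-1/2}\mathbb H_x\big),
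\]
with $Z_2^*=Z_3$ and $Z_3^*=Z_2$.
Since $\E\|\mathbb H_x\|$ has a universal bound, the terms with $x\in\{0,1\}$ have expected norm $O(\sqrt p)$.
Also $\E|Z_2+Z_3|=O(\sqrt p)$.
Delete the terms with $x\in\{0,1\}$, and replace $(Z_2,Z_3)$ by $(\beta,-\beta)$, where $\beta=(Z_2-Z_3)/2\sim N(0,(1-p)/4)$.
This gives a diagonal element $\xi^0$ whose two components equal $\beta$ and $-\beta$ when $u_1\wedge u_2\in I$.
Moreover, with a universal constant,
\begin{equation}\label{ideal}
\E\|\xi-\xi^0\|=O(\rho^2).
\end{equation}

Next, let $z$ be any fixed element of this form, with value $\beta_z$, and write $d=t\beta_z(1,1)$.
By Lemma~\ref{LEM6}, uniformly in $u$,
\[
\Psi_n[z](u)=\frac{U(u-d)-U(u+d)}t+\frac{V(u-d)+V(u+d)-2V(u)}t+o(1).
\]
The summands of $U$ have disjoint supports.
By Lemma~\ref{LEM5}, the map $s\mapsto U(u+(s,s))$ is therefore $(\rho^2/6)$-Lipschitz.
Hence, for $v$ of the same form as $z$, the first fraction changes $D_n(v,z)$ by at most $\rho^2|\beta_z|/3$.

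By Lemma~\ref{LEM5}(iii), the $i$th summand of $V$ contributes at most
\[
\frac{\rho t_i}{36t}\min\Big\{2,\frac{\|\varphi''\|\beta_z^2t^2}{t_i^2}\Big\}
\]
to the second fraction.
At $n=n_j$, the sum of these bounds over $i\neq j$ tends to zero as $j\to\infty$.
The term $i=j$ is governed by $\Gamma_z=\varphi(\cdot-\beta_z)+\varphi(\cdot+\beta_z)$.
If $|\beta_z|>3\rho$, then $0\leq\Gamma_z\leq1$ everywhere and $\Gamma_z-\Gamma_0=-2$ on $[-\rho,\rho]$.
Suppose that $|\beta_z|$, $|\beta_v|$, and $|\beta_v+\beta_z|$ all exceed $3\rho$, and that $|\beta_z|\leq\rho^{-1/2}$.
Lemma~\ref{LEM5}(iii) then gives
\[
D_{n_j}(0,z)\geq\frac\rho{36}(2-12\sqrt\rho)-o(1),\qquad
D_{n_j}(v,z)\leq\frac\rho{36}(1+12\sqrt\rho)+o(1).
\]

For independent copies of $\xi^0$, these conditions hold with probability tending to one as $\rho\to0$.
We may assume $\epsilon<1/4$.
By \eqref{merge}, \eqref{markov}, and \eqref{ideal}, for small $\rho$ and all large $j$,
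\[
P\Big(T_{n_j}\geq\frac\rho{36}(2-13\sqrt\rho)\ \text{ and }\ \wh q_{n_j}\leq\frac\rho{36}(1+13\sqrt\rho)\Big)\geq1-\epsilon .
\]
Taking $\rho$ so small that $\lambda(1+13\sqrt\rho)<2-13\sqrt\rho$ proves the coverage claim.

Along $n=\lceil(n_jn_{j+1})^{1/2}\rceil$, the total contribution of $V$ tends to zero.
For small $\rho$, the same argument gives $T_n\leq13\rho^{3/2}/36$ with probability at least $3/4$ for large $j$.
Hence $T_n$ has no limit distribution.

\subsection{Proof of Theorem~\ref{THM4}}
Put $f=\Phi_n^*[\alpha_n^{*b}]$ and $g=\Phi_n[\alpha_n^b]$.
By Lemmas~\ref{LEM1} and~\ref{LEM2} and tightness,
\[
\sqrt n(\wh C^{*b}-\wh C^*)=S_{\alpha_n^*}f+o_p(1),\qquad
\sqrt n(\wh C^b-\wh C)=S_{\alpha_n}g+o_p(1).
\]
For each $u''\in[0,1]^2$, the intermediate value theorem gives $u,u'\in[0,1]^2$ with
\[
u-t\bar\alpha_n^*(u)=u''=u'-t\bar\alpha_n(u').
\]
Uniformly in $u''$, we have $|u-u'|=O_p(t)=o_p(r_n)$.
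Hence
\[
T_n^{b+}\geq\|f-g\|-o_p(1)=D_n(0,\xi_n^b)-o_p(1).
\]
By \ref{G2}, for every $\epsilon>0$, the critical value $\wh q_n^{\,+}$ is at least the $(1-a-\epsilon)$-quantile of $D_n(0,\xi)$ minus $o_p(1)$.
The first claim now follows from \eqref{merge}.

Under the added condition, $\partial C/\partial u_j$ is bounded, and it is uniformly continuous where $u_j\in[\epsilon,1-\epsilon]$.
Elsewhere, the $j$th coordinate of $\bar\alpha$ is small with $\epsilon$, uniformly over $\alpha$ in a compact set.
As in Segers (2012), it follows that $\Phi_n[\alpha]$ converges to the continuous function $\alpha-\nabla C\cdot\bar\alpha$, uniformly in $u$ and over such $\alpha$.
Thus $g$ is asymptotically equicontinuous, and moving its argument by $r_n+O_p(t)$ costs $o_p(1)$.
Both $T_n^b$ and $T_n^{b+}$ therefore equal $\|S_{\alpha_n^*}(f-g)\|+o_p(1)=D_n(0,\xi_n^b)+o_p(1)$.
Assumption \ref{G2} and \eqref{merge} complete the proof.

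\subsection{Lemmas}
The first lemma is the usual decomposition of the copula process, stopped before any derivative is taken.
Compare equations (4.2) and (4.3) of B\"ucher, Segers, and Volgushev (2014).

\begin{lem}\label{LEM1}
Under Assumption {\normalfont G}, uniformly on $[0,1]^2$,
\[
\sqrt n(\wh C-C)=\Phi_n[\alpha_n]+o_p(1),\qquad
\sqrt n(\wh C^b-C)=\Phi_n[\alpha_n+\alpha_n^b]+o_p(1).
\]
The same holds for the starred quantities.
\end{lem}
\begin{proof}
If $u_1u_2=0$, all terms vanish.
Otherwise, let $y_j=\wh F_j^{-1}(u_j)$ and $u_j'=F_j(y_j)$.
Even with signed weights, $\wh F_j(y_j-)\leq u_j\leq\wh F_j(y_j)$.
By \ref{G1} and the continuity of $F_j$ and $\alpha_n$, we have $u=u'+t\bar\alpha_n(u')+o_p(t)$ uniformly.
Since $(\alpha_n)$ is tight in $\B$, this gives $u'=u-t\bar\alpha_n(u)+o_p(t)$.
Substitute into $\wh C(u)=\wh F(y)=C(u')+t\alpha_n(u')+o_p(t)$, and use the Lipschitz property of $C$.
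The other three statements are proved in the same way.
\end{proof}

\begin{lem}\label{LEM2}
Each $S_\gamma$ is a linear isometry on the bounded functions on $\R^2$.
Uniformly over all copulas and over $\alpha,\gamma,\gamma'$ in a compact subset of $\B$,
\[
\Phi_n[\gamma+\alpha]-\Phi_n[\gamma]=S_\gamma\Phi_n[\alpha]+o(1),\qquad
S_\gamma S_{\gamma'}\Phi_n[\alpha]=S_{\gamma+\gamma'}\Phi_n[\alpha]+o(1).
\]
\end{lem}
\begin{proof}
The map $u\mapsto u-t\bar\gamma(u)$ acts on each coordinate separately.
Each coordinate map is continuous and is the identity outside $(0,1)$.
The map is therefore onto, which proves the first claim.

Let $\omega$ be a common modulus of continuity for the compact set, and put $u'=u-t\bar\gamma(u)$.
The left side of the first identity, evaluated at $u$, equals
\[
\alpha(u)+\frac{C(u'-t\bar\alpha(u))-C(u')}t .
\]
This differs from $\Phi_n[\alpha](u')$ by at most $3\omega(|u-u'|)=o(1)$.

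The two sides of the second identity evaluate $\Phi_n[\alpha]$ at the points $u'-t\bar\gamma'(u')$ and $u'-t\bar\gamma'(u)$, which are $o(t)$ apart.
Moving the argument of $\Phi_n[\alpha]$ by a distance $r$ changes its value by at most $3\omega(r)+2r/t$.
\end{proof}

The next inequality is the source of the constant three.
It resembles the self-correction step in linearity testing (Blum, Luby, and Rubinfeld, 1993), where the value at an exceptional point is recovered from values at typical points.

\begin{lem}\label{LEM3}
Fix $k\geq1$ and a compact set $\K\subset\B^2$.
Uniformly over all pairs of copulas and all $z,v_0,\ldots,v_{2k}\in\K$ with $\sum_{i=0}^{2k}(-1)^iv_i=0$,
\[
D_n(0,z)\leq\sum_{i=0}^{2k}D_n(v_i,z)+o(1).
\]
\end{lem}
\begin{proof}
Write $z=(\alpha,\alpha^*)$, $f=\Phi_n^*[\alpha^*]$, and $g=\Phi_n[\alpha]$.
Write also $v_i=(\gamma_i,\gamma_i^*)$ and $\delta_i=\gamma_i^*-\gamma_i$.
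By Lemma~\ref{LEM2}, $D_n(v_i,z)=\|S_{\gamma_i^*}f-S_{\gamma_i}g\|+o(1)$.
Applying the isometry $S_{\gamma-\gamma_i}$ gives
\[
D_n(v_i,z)=\|S_{\gamma+\delta_i}f-S_\gamma g\|+o(1),
\]
uniformly over $\gamma$ in any compact set.
Consider the chain
\[
g,\quad S_{\delta_0}f,\quad S_{\delta_0-\delta_1}g,\quad S_{\delta_0-\delta_1+\delta_2}f,\quad\ldots,\quad S_{\delta_0-\delta_1+\cdots+\delta_{2k}}f=f .
\]
Its successive distances are $D_n(v_i,z)+o(1)$ for $i=0,\ldots,2k$.
Its endpoints are at distance $D_n(0,z)$.
\end{proof}

\begin{lem}\label{LEM4}
Let $\xi$ be a centered Gaussian element of a separable Banach space, and let $A$ be a Borel set.
Consider the equation $\sum_{i=0}^{2k}(-1)^iv_i=0$, with repetitions allowed.
\begin{enumerate}[(i)]
\item If $\Pr(\xi\in A)>1/2$, the equation has a solution in $A$ with $k=1$.
\item If $\Pr(\xi\in A)\geq\epsilon>0$, it has a solution in $A$ with $k=k(\epsilon)$ depending only on $\epsilon$.
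\end{enumerate}
\end{lem}
\begin{proof}
(i) We adapt the degree-counting proof of Mantel's (1907) theorem on triangle-free graphs.
Let $\nu$ be the law of $\xi/\sqrt2$, and write $v\to v'$ if $v-v'\in A$.
The set of such arcs has $(\nu\otimes\nu)$-measure $m=\Pr(\xi\in A)$.
Let
\[
d(v)=\nu\{v':v\to v'\}+\nu\{v':v'\to v\},
\]
so that $\int d(v)\,\nu(dv)=2m$.
Suppose that there is no solution with $k=1$, and let $v\to v'$.
The identities
\[
(v-v')-(v-v'')+(v'-v'')=0,\qquad(v''-v)-(v''-v')+(v-v')=0
\]
show that $v$ and $v'$ have no common out-neighbor and no common in-neighbor.
Hence $d(v)+d(v')\leq2$.
Integrating over the arcs gives $\int d(v)^2\nu(dv)\leq2m$.
By the Cauchy--Schwarz inequality, $4m^2\leq2m$, so $m\leq1/2$.

(ii) For every unit vector $e\in\R^2$, the element $e_1\xi+e_2\xi'$ has the law of $\xi$.
By Fubini's theorem and inner regularity, there are $v$, $v'$, and a compact subset $E$ of the unit circle such that $E$ has normalized measure at least $\epsilon/2$ and $e_1v+e_2v'\in A$ for all $e\in E$.
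It suffices to solve the equation in $E$.

The difference of two independent uniform points on the circle has a Lebesgue density.
Hence $E-E$ has area at least some $c(\epsilon)>0$.
Fix $e\in E$ and an integer $N\geq9\pi/c(\epsilon)$.
The $N+1$ sets $E-E+je/N!$, $0\leq j\leq N$, lie in a disc of radius $3$, so two of them intersect.
Thus, for some $1\leq j\leq N$, the vector $je/N!$ is a sum of two differences of elements of $E$.
Adding $N!/j$ copies expresses $e$ as a sum of at most $2N!$ such differences.
Padding with zero differences gives a solution with $k(\epsilon)=2N!$.
\end{proof}

\begin{lem}\label{LEM5}
The linear operator $L_h$ has the following properties.
\begin{enumerate}[(i)]
\item If $0\leq\sigma\leq1$, then $M-L_h\sigma$ is a copula. Its measure agrees with that of $M$ outside the squares $[s,s+h]^2$, $s\in\operatorname{supp}\sigma$. For any bounded $\sigma$, the function $L_h\sigma$ is $2\|\sigma\|$-Lipschitz.
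\item $L_h\sigma(u-(r,r))=L_h[\sigma(\cdot-r)](u)$.
\item $\|L_h\sigma\|\leq h\|\sigma\|/6$. If $\sigma$ is constant on $[s-h,s]$, then $L_h\sigma(s,s)=h\sigma(s)/6$.
\item $L_h\sigma$ has continuous partial derivatives off the diagonal.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\nu_s$ be the restriction of the measure of $M$ to $[s,s+h]^2$, and let $\nu_s'$ be the uniform measure of the same mass on that square.
They have the same margins, and $\tau_h(\cdot-(s,s))$ is the distribution function of $\nu_s-\nu_s'$.
With respect to the measure of $M$, the measure $h^{-1}\int\sigma(s)\nu_s\,ds$ has density $h^{-1}\int_{r-h}^r\sigma\leq1$ at $(r,r)$.
This proves the first two claims in (i).
A difference of two copulas is $1$-Lipschitz, so the third follows by splitting $\sigma$ into its positive and negative parts.

Part (ii) is a change of variables.
For (iii), use $0\leq\tau_h(u)\leq\tau_h(u_1,u_1)$ and $\int_0^hs(1-s/h)\,ds=h^2/6$.
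For (iv), let $u_1<u_2$ by symmetry.
Then $L_h\sigma(u)=0$ if $u_2\geq u_1+h$, and otherwise
\[
L_h\sigma(u)=\frac1{h^2}\int_{u_2-h}^{u_1}\sigma(s)(u_1-s)(s+h-u_2)\,ds .
\]
The partial derivatives of this expression are continuous and vanish at $u_2=u_1+h$.
\end{proof}

\begin{lem}\label{LEM6}
If $\alpha\in\B$ is diagonal, then $\|\alpha+(S_\alpha M-M)/t\|\to0$.
\end{lem}
\begin{proof}
Write $\alpha(u)=B(u_1\wedge u_2)$, and let $0\leq u_1\leq u_2\leq1$ by symmetry.
The minimum of $u_j-tB(u_j)$ over $j$ is attained at $j=1$ unless $u_2-u_1\leq2t\|B\|$.
By uniform continuity, the minimum equals $u_1-tB(u_1)+o(t)$ uniformly.
Clipping affects $u_1-tB(u_1)$ only when $u_1$ is within $t\|B\|$ of $0$ or $1$.
The change is then at most $t|B(u_1)|=o(t)$, because $B(0)=B(1)=0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Andrews, D. W. K. and X. Shi (2013): ``Inference Based on Conditional Moment Inequalities,'' \emph{Econometrica}, 81, 609--666.
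\item Beran, R. (1997): ``Diagnosing Bootstrap Success,'' \emph{Annals of the Institute of Statistical Mathematics}, 49, 1--24.
\item Blum, M., M. Luby, and R. Rubinfeld (1993): ``Self-Testing/Correcting with Applications to Numerical Problems,'' \emph{Journal of Computer and System Sciences}, 47, 549--595.
\item B\"ucher, A., J. Segers, and S. Volgushev (2014): ``When Uniform Weak Convergence Fails: Empirical Processes for Dependence Functions and Residuals via Epi- and Hypographs,'' \emph{Annals of Statistics}, 42, 1598--1634.
\item Chernozhukov, V., I. Fern\'andez-Val, and B. Melly (2013): ``Inference on Counterfactual Distributions,'' \emph{Econometrica}, 81, 2205--2268.
\item D\"umbgen, L. (1993): ``On Nondifferentiable Functions and the Bootstrap,'' \emph{Probability Theory and Related Fields}, 95, 125--140.
\item Fang, Z. and A. Santos (2019): ``Inference on Directionally Differentiable Functions,'' \emph{Review of Economic Studies}, 86, 377--412.
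\item Fermanian, J.-D., D. Radulovi\'c, and M. Wegkamp (2004): ``Weak Convergence of Empirical Copula Processes,'' \emph{Bernoulli}, 10, 847--860.
\item Gin\'e, E. and J. Zinn (1991): ``Gaussian Characterization of Uniform Donsker Classes of Functions,'' \emph{Annals of Probability}, 19, 758--782.
\item Lai, T.-C. and J.-H. Su (2023): ``Counterfactual Copula and Its Application to the Effects of College Education on Intergenerational Mobility,'' arXiv preprint, March 2023.
\item Mantel, W. (1907): ``Problem 28,'' \emph{Wiskundige Opgaven}, 10, 60--61.
\item R\'emillard, B. and O. Scaillet (2009): ``Testing for Equality between Two Copulas,'' \emph{Journal of Multivariate Analysis}, 100, 377--386.
\item Rothe, C. (2010): ``Nonparametric Estimation of Distributional Policy Effects,'' \emph{Journal of Econometrics}, 155, 56--70.
\item Segers, J. (2012): ``Asymptotics of Empirical Copula Processes under Non-Restrictive Smoothness Assumptions,'' \emph{Bernoulli}, 18, 764--782.
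\item Sheehy, A. and J. A. Wellner (1992): ``Uniform Donsker Classes of Functions,'' \emph{Annals of Probability}, 20, 1983--2030.
\item van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, New York: Springer.
\end{list}

\end{document}
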